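# No Local Proof System is Sound and Complete for Partial Reverse Hoare Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brotherston, Le, Desai and Oda introduced a partial reverse Hoare logic, in which a triple holds if the program diverges from some state of the precondition or reaches every state of the postcondition. They proposed axiomatic and cyclic proof systems for it, and conjectured relative completeness.

We show that no *local* proof system for this logic is both sound and complete, whatever oracle it uses. In a local system, all judgements are triples of the logic. Rules decompose or symbolically execute the program, using only bounded information about loop bodies. Proofs are finite, or are cyclic with a condition on the tails of infinite paths that forces infinitely many such steps. The reason is a lower bound: with locally sound rules, a simple loop that runs for $L$ iterations needs $L$ different preconditions. For rules whose premises concern only the loop body, we find the exact number of premises needed for any valid loop triple, provided that finitely many initial states diverge and at least two states falsify the guard. Complete local systems do exist for partial and total Hoare logic and for total reverse Hoare logic.

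## 1 Introduction

A Hoare triple asserts that a program has no unwanted results. A reverse Hoare triple, or incorrectness triple, asserts that certain results do occur [6,10]. Brotherston, Le, Desai and Oda [2] study partial and total Hoare logic (PHL, THL) and total reverse Hoare logic (TRHL), together with a new *partial* reverse Hoare logic (PRHL). A triple $[P]\,C\,[Q]$ is valid in PRHL if it is valid in TRHL or if $C$ diverges from some state satisfying $P$.

Their proposal is that the two partial logics have the same kind of proof theory. Axiomatic proofs in PRHL should use a loop rule with no termination measure,

$$\frac{[P\wedge B]\;C\;[P]}{[P]\;\mathtt{while}\ B\ \mathtt{do}\ C\;[P\wedge\neg B]}\,,$$

and cyclic proofs should only have to execute infinitely many commands along each infinite path. They conjecture that their axiomatic system is relatively complete [2, Theorem 3.8], which by their translation would give completeness of the cyclic system.

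The printed rules have defects (Remark 3.5), and one might hope to correct them with a better loop rule or a better global soundness condition. In this paper we show that no such correction exists. The difficulty is already present in the triple

$$[x=0]\;\;\mathtt{while}\ x<y\ \mathtt{do}\ x:=x+1\;\;[x=y].\tag{1}$$

Consider finitely many valid triples about the body, and a long run of the loop. Each precondition that meets the run has a last state on it. Choose a state $s$ of the run that is not last for any precondition. Now alter the body so that it leaves the loop with a wrong result at $s$, and diverges at the later states of the run. Every precondition containing $s$ also contains a divergent state, so all the triples remain valid. The altered loop never visits the divergent states, so it falsifies (1).

Cyclic proofs need a further argument, since they can execute the body and use triples about the loop itself. So do rules with side conditions on the body, which might detect the alteration. We treat both by defining *local* proof systems. This class contains the systems of [2], and allows arbitrary assertions, auxiliary variables and undecidable side conditions. Our results are as follows.

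- No local system is sound and complete for PRHL (Theorem 4.5). With locally sound rules, a suitable counting loop needs $L$ inequivalent preconditions for $L$ iterations, even in a non-wellfounded proof (Theorem 4.4).
- For a loop rule with premises about the body, the least number of premises equals a semantic *depth* of the conclusion. This holds whenever finitely many initial states diverge and at least two states falsify the guard (Theorem 5.3).
- PHL, THL and TRHL have sound and complete local systems. PRHL acquires a complete system if we allow PHL premises, or if the information about a loop may grow, however slowly, with its length (Theorem 6.1).

Section 2 fixes the semantics and Section 3 defines local systems. Sections 4, 5 and 6 prove the three groups of results. Section 7 compares them with earlier work.

## 2 Programs and triples

We use the deterministic while language of [2]. States map variables to natural numbers. A *program* is a finite sequence of *commands*

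$$x:=E\qquad\mathtt{if}\ B\ \mathtt{then}\ C\ \mathtt{else}\ C\qquad\mathtt{while}\ B\ \mathtt{do}\ C,$$

and $\mathtt{skip}$ is the empty sequence. Expressions include numerals and addition. Conditions are Boolean combinations of equations and inequalities. We write $\Omega$ for $\mathtt{while}\ 0=0\ \mathtt{do}\ \mathtt{skip}$.

Assertions are formulas of first-order arithmetic, and we identify an assertion with the set of states satisfying it. Our lower bounds use only these sets, so they also hold for any richer assertion language. We write $\mathsf{post}(C)(P)$ for the set of final states of terminating runs of $C$ from $P$.

**Definition 2.1 (Validity [2]).** A triple with precondition $P$, program $C$ and postcondition $Q$ is valid

- in PHL if $\mathsf{post}(C)(P)\subseteq Q$;
- in THL if, in addition, $C$ converges from every state of $P$;
- in TRHL if $\mathsf{post}(C)(P)\supseteq Q$;
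- in PRHL if $C$ diverges from some state of $P$, or $\mathsf{post}(C)(P)\supseteq Q$.

We write $\{P\}\,C\,\{Q\}$ in the first two logics and $[P]\,C\,[Q]$ in the last two. Unless another logic is named, "valid" refers to PRHL. Thus $[P]\,C\,[Q]$ is invalid exactly when $C$ converges on all of $P$ and misses some state of $Q$. As in [2], auxiliary variables are ordinary state variables that the program does not mention.

## 3 Local proof systems

We first specify what a rule can see of a program. The *skeleton* of a program is obtained by replacing the bodies of its outermost loops by distinct holes $\alpha_1,\dots,\alpha_r$. We write $S[A_1,\dots,A_r]$ for the result of filling the holes of $S$.

On programs with holes, let $\rhd$ consist of the following steps, where $i\in\{1,2\}$:

$$\begin{aligned}
C_1;C_2&\;\rhd\;C_i\\
(\mathtt{if}\ B\ \mathtt{then}\ C_1\ \mathtt{else}\ C_2);K&\;\rhd\;C_i;K\\
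(\mathtt{while}\ B\ \mathtt{do}\ \alpha);K&\;\rhd\;\alpha;(\mathtt{while}\ B\ \mathtt{do}\ \alpha);K.
\end{aligned}$$

The first step covers executing an assignment and leaving a loop. Its reflexive-transitive closure together with the other two, written $\rhd^*$, also covers passing to a branch or to a loop body.

**Definition 3.1 (Inference).** An *inference* has the form

$$\frac{[P_1]\;S_1[\bar A]\;[Q_1]\quad\cdots\quad[P_n]\;S_n[\bar A]\;[Q_n]}{[P]\;S[\bar A]\;[Q]}$$

where $n\ge0$, $S$ is the skeleton of the conclusion's program, and $S\rhd^*S_i$ for each $i$. The $S_i$ are part of the data. A premise is *structural* if $S_i=S$. The inference is *locally sound* if validity of its premises implies validity of its conclusion.

We absorb side conditions, including oracle calls, into the choice of a set of inferences. A side condition may depend in any way on the assertions and the skeleton. Its dependence on loop bodies is measured by a colouring.

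**Definition 3.2 (Variant).** A *colouring* is any function $\chi$ on loops. It is *bounded* if, for each finite set $X$ of variables, it takes finitely many values on the loops with variables in $X$. A *variant* of an inference is obtained by replacing $\bar A$ throughout by some $\bar A'$, in such a way that each outermost loop of the conclusion keeps its colour.

The *variable colouring* assigns to each loop its set of variables. A bounded colouring may also record which variables are modified, whether the body is loop-free, whether it always terminates, or any other finite list of properties. It need not be computable.

A *pre-proof* is a possibly infinite tree of inferences with no open leaves. It is *guarded* if every infinite path passes through infinitely many non-structural premises.

**Definition 3.3 (Local system).** A *local system* consists of a set of inferences, closed under variants for some bounded colouring, and a class of its pre-proofs, called *proofs*, such that:

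1. every proof is guarded and contains finitely many distinct triples;
2. a pre-proof is a proof if and only if the subtrees at the premises of its root are all proofs.

It is *sound* if every provable triple is valid, and *complete* if every valid triple is provable.

Finite derivations satisfy both conditions. So do the unfoldings of cyclic proofs, for any global soundness condition that constrains the tails of infinite paths and implies guardedness.

**Example 3.4.** Both PRHL systems of [2] are local for the variable colouring. Each premise of their rules is obtained by $\rhd^*$, and their side conditions on programs concern only variables. Their global condition implies guardedness. Indeed, the only execution rule that becomes structural here is the deletion of $\mathtt{skip}$, and [2] permits $\mathtt{skip}$ to be inserted only finitely often.

**Remark 3.5.** As printed, the substitution rule of [2] is not locally sound for PRHL. It takes the valid triple $[z=0]\,\Omega\,[\mathit{true}]$ to the invalid triple $[1=0]\,\Omega\,[\mathit{true}]$. The latter also has a cyclic proof in [2], obtained by unfolding $\Omega$ once and linking back. Our results do not rely on these defects.

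**Lemma 3.6.** *In a sound and complete local system, every inference is locally sound, and every triple occurring in a proof is valid.*

*Proof.* Suppose that the premises of an inference are valid. They have proofs by completeness. By condition 2, applying the inference to these proofs gives a proof, so its conclusion is valid. By condition 2 again, each subtree of a proof is a proof, which gives the second claim. ∎

## 4 A lower bound for axiomatic and cyclic proofs

We first construct a loop whose alterations the colouring cannot detect. We then use these alterations to find an unguarded path in any proof with too few preconditions.

### 4.1 A loop that the colouring cannot protect

A *decision tree* is a command generated by

$$D::=\;x:=x+1\;\mid\;x:=y+1\;\mid\;\Omega\;\mid\;\mathtt{if}\ B\ \mathtt{then}\ D\ \mathtt{else}\ D,$$

where $B$ mentions only $x,y,w$. Put $W(D)=\mathtt{while}\ x<y\ \mathtt{do}\ D$.

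A *zone* $Z$ is one of the conditions $\mathit{true}$ or $w=k$, with $k\in\mathbb N$. Given $Z$ and $L\ge1$, let $G$ be $Z\wedge y=L$. Decision trees assign only to $x$, so they never change the truth value of $G$. A state satisfying $G$ is *at position $i$* if $x=i<L$, and is a *goal* if $x=L$.

**Definition 4.1 (Pliable).** A decision tree $A$ is *pliable on $Z$* if it acts as $x:=x+1$ on $Z$ and has the following property. For all $0\le a\le j<L$, and every finite set $F$ of states on which $A$ diverges, there is a decision tree $A'$ with $\chi(W(A'))=\chi(W(A))$ such that:

- **(a)** at position $i$, the tree $A'$ increments $x$ if $a\le i<j$, sets $x$ to $L+1$ if $i=j$, and diverges otherwise;
- **(b)** at any state not at a position, $A'$ behaves as $A$ provided that $A$ converges there or the state is in $F$.

**Lemma 4.2.** *For every bounded colouring, some decision tree is pliable on some zone. For the variable colouring, $x:=x+1$ is pliable on $\mathit{true}$.*

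*Proof.* Given $a,j,L$, let $D^*$ be

$$\begin{array}{l}
\mathtt{if}\ y=L\wedge x<L\\
\mathtt{then}\ (\mathtt{if}\ x<a\vee j<x\ \mathtt{then}\ \Omega\ \mathtt{else}\ \mathtt{if}\ x=j\ \mathtt{then}\ x:=y+1\ \mathtt{else}\ x:=x+1)\\
\mathtt{else}\ x:=x+1.
\end{array}$$

The loops $W(D^*)$ and $W(x:=x+1)$ have the same variables. Taking $A'=D^*$ proves the second claim.

For a sequence $u=(D_0,\dots,D_{m-1})$ of decision trees, let $\langle u\rangle$ be the decision tree that runs $D_i$ when $w=i<m$ and runs $\Omega$ when $w\ge m$. Give $u$ the colour of $W(\langle u\rangle)$. Only finitely many colours occur.

There are a colour $c$ and a sequence $u_0$ such that every extension of $u_0$ has a further extension of colour $c$. For otherwise, given any colour, every sequence would extend to one with no extension of that colour. Doing this for each colour in turn would produce a sequence with no colour.

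Let $k$ be the length of $u_0$. Append $x:=x+1$ to $u_0$ and extend the result to a sequence $u_1$ of colour $c$. Put $A=\langle u_1\rangle$, and let $Z$ be $w=k$.

Given $a,j,L,F$, replace entry $k$ of $u_1$ by $D^*$. Append copies of $\Omega$ until the length exceeds the value of $w$ in every state of $F$. The result still extends $u_0$, so it extends to a sequence $u_2$ of colour $c$. Then $A'=\langle u_2\rangle$ satisfies (a). For (b), note that $A$ converges only where $w$ is less than the length of $u_1$, and that there $A'$ differs from $A$ only at positions. The remaining states of $F$ are covered by the appended copies of $\Omega$. ∎

### 4.2 Following an alteration through a proof

Fix a set of locally sound inferences that is closed under variants for a bounded colouring. Fix $A$ pliable on $Z$, and write $W=W(A)$. Fix $j<L$, and let $\mathcal P$ be a pre-proof containing only valid triples. In this subsection we assume:

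$(*)$ No precondition in $\mathcal P$ has $j$ as the greatest position of its states.

Consider a triple $t=[P]\,R;W\,[Q]$, where $R$ is a decision tree or $\mathtt{skip}$. Let $E(t)=\mathsf{post}(R)(P)$ be the set of states in which it enters $W$, and let $I(t)$ be the set of their positions. Call $t$ *critical* if

- $R;W$ converges on all of $P$;
- $\emptyset\ne I(t)\subseteq[0,j]$; and
- $Q$ contains a goal that is not in $E(t)$.

For critical $t$, put $m(t)=\min I(t)$.

**Lemma 4.3.** *Every critical node $t=[P]\,R;W\,[Q]$ of $\mathcal P$ has a critical premise $t'=[P']\,R';W\,[Q']$ with $m(t')\ge m(t)$. It can be chosen so that $m(t')>m(t)$, or $R'$ is smaller than $R$, or the premise is structural.*

*Proof.* Let $a=m(t)$, and let $\alpha$ be the hole for the body of $W$ in the skeleton of $t$. A *call* in a run is a state at which the program filling $\alpha$ is started.

For each premise of $t$ whose program diverges somewhere on its precondition, choose one divergent run. If that run makes a call on which $A$ diverges, put the call in $F$. The set $F$ is finite. Take $A'$ as in Definition 4.1, and put $W'=W(A')$. Filling $\alpha$ with $A'$ gives a variant of the inference at $t$.

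*The conclusion of the variant is invalid.* Let $q\in Q\setminus E(t)$ be a goal. The program $R$ converges on $P$. Let $s\in E(t)$.

- If $s$ falsifies $G$, then $W$ converges from $s$ without visiting a position. By (b), $W'$ does the same, and its final state falsifies $G$.
- If $s$ satisfies $G$ and $x\ge L$, then $W'$ stops at once in $s\neq q$.
- If $s$ is at a position, that position lies in $[a,j]$. By (a), $W'$ stops with $x=L+1$.

So $R;W'$ converges on $P$ and misses $q$.

By local soundness, the variant has an invalid premise $[P']\,C''\,[Q']$. Let $t'=[P']\,C'\,[Q']$ be the corresponding premise of $t$, which is valid. The pattern $S'$ of this premise must contain $\alpha$. By the definition of $\rhd$, it is therefore

$$\alpha,\qquad\alpha;W(\alpha),\qquad\text{or}\qquad R';W(\alpha).$$

In the last form the other holes have been filled, and $R'$ is $\mathtt{skip}$ or a subtree of $R$. (Unfolding a leaf $\Omega$ gives $\Omega$ again once its hole is filled.)

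A run of $C'$ that makes a call at a position converges, because from then on it only increments $x$. Suppose that $C'$ diverged somewhere on $P'$. The divergent run chosen for $t'$ would then make no call at a position. By (b) and the choice of $F$, the program $C''$ would diverge from the same state, which is impossible. Hence $C'$ converges on $P'$.

Let $q'\in Q'$ be a state that $C''$ misses. Since $t'$ is valid, some run $\rho$ of $C'$ from $P'$ ends in $q'$. This run makes a call at a position, as otherwise $C''$ would reach $q'$ by (b). In particular, $G$ holds throughout $\rho$.

If $S'$ begins with $\alpha$, then $A'$ converges on $P'$, so all positions of $P'$ lie in $[a,j]$. By $(*)$ they lie in $[a,j-1]$. We now consider the three forms.

**Case $\alpha$:** The run $\rho$ starts at a position in $[a,j-1]$, where $A'$ agrees with $A$. So $C''$ reaches $q'$, a contradiction.

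**Case $\alpha;W(\alpha)$:** Here $R'=A$. Since $x$ only increases along $\rho$, the run starts at a position, and it ends in a goal. Thus $q'$ is a goal and $P'$ contains a state at a position. Every state of $E(t')$ satisfying $G$ has $x\in[a+1,j]$ or $x>L$, and the first alternative occurs. So $q'\notin E(t')$, and $t'$ is critical with $m(t')>a$.

**Case $R';W(\alpha)$:** The run $\rho$ enters $W$ at a position and ends in a goal. Thus $I(t')\ne\emptyset$ and $q'$ is a goal. The loop $W'$ diverges from every position outside $[a,j]$, so $I(t')\subseteq[a,j]$. Also $q'\notin E(t')$, since otherwise $C''$ would reach $q'$ without iterating $W'$. So $t'$ is critical and $m(t')\ge a$. Finally $R'\ne\Omega$, because $E(t')$ is nonempty. Hence either $R'$ is smaller than $R$, or $S'$ is the skeleton of $t$. ∎

### 4.3 Incompleteness

Define

$$T_\infty=[Z\wedge x=0]\;W\;[Z\wedge x=y],\qquad T_L=[Z\wedge y=L\wedge x=0]\;W\;[Z\wedge y=L\wedge x=y].$$

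These triples are valid even in TRHL.

**Theorem 4.4 (Lower bound).** *Take any set of locally sound inferences that is closed under variants for a bounded colouring. There are a loop $W$ and a zone $Z$ for which the following holds. Every guarded pre-proof of $T_L$ containing only valid triples has at least $L$ inequivalent preconditions, and every such pre-proof of $T_\infty$ has infinitely many. For the variable colouring, $T_\infty$ can be taken to be the triple* (1).

*Proof.* Choose $A$ and $Z$ by Lemma 4.2. Let $\mathcal P$ be such a pre-proof of $T_L$ or $T_\infty$, and suppose that $(*)$ holds for some $j<L$. The root is critical, with $R=\mathtt{skip}$ and $I=\{0\}$. Lemma 4.3 gives an infinite path of critical nodes.

Along this path $m$ never decreases and is at most $j$, so it is eventually constant. From then on, each premise on the path is structural or has a smaller $R$. Structural premises leave $R$ unchanged, so eventually all premises on the path are structural. This contradicts guardedness.

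Hence each $j<L$ is the greatest position of some precondition, and these $L$ preconditions are inequivalent. For $T_\infty$ the argument applies to every $L$. ∎

**Theorem 4.5 (Incompleteness).** *No local system is sound and complete for PRHL.*

*Proof.* By Lemma 3.6, Theorem 4.4 applies to the proofs of such a system. A proof of the valid triple $T_\infty$ would then contain infinitely many distinct triples, contrary to Definition 3.3. ∎

**Remark 4.6.** The bound $L$ is tight to within one. For the loop in (1), unfolding and executing the body $L$ times proves $T_L$ using the $L+1$ preconditions $x=i\wedge y=L$, for $0\le i\le L$. All variants of these inferences are locally sound.

## 5 The exact cost of a loop rule

We now consider arbitrary loops, and ask how many triples about the body are needed to infer a given triple about the loop.

Fix a valid triple $t=[P]\;\mathtt{while}\ B\ \mathtt{do}\ A\;[Q]$ and a nonempty finite set $X$ containing its variables. In this section states are restricted to $X$, although premises may mention further variables.

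**Definition 5.1 (Certificate).** A *certificate* for $t$ is a finite set of valid triples $[P_i]\,A\,[Q_i]$ with the following property. Whenever $A'$ is a program over $X$ for which all $[P_i]\,A'\,[Q_i]$ are valid, the triple $[P]\;\mathtt{while}\ B\ \mathtt{do}\ A'\;[Q]$ is valid.

Certificates are thus the premise sets of locally sound loop rules that are schematic in the body.

Let $f$ be the partial function computed by $A$. The *calls* $s_0,s_1,\dots$ of a run of the loop are the states at which it starts the body. Let $E_i$ be the set of states occurring as $s_i$ in a run from $P$, and put $D_n=\bigcup_{i<n}E_i$.

**Definition 5.2 (Depth).** A set $T$ of states *supports* $t$ if either

- some divergent run from $P$ has all its calls in $T$; or
- each state of $Q$ ends some run from $P$ that has all its calls in $T$.

The *depth* of $t$ is the least $n$ such that $D_n$ supports $t$, or $\infty$ if there is none.

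**Theorem 5.3 (Exact cost).** *A triple of finite depth $n$ has a certificate with at most $n$ members. Conversely, suppose that the loop diverges from only finitely many states of $P$, and that at least two states falsify $B$. Then every certificate has at least as many members as the depth.*

*Proof.* **Upper bound.** Let $\bar x$ list $X$ and let $\bar z$ be fresh. The sets $E_i$ are definable in arithmetic. So is the relation $\Phi(\bar z,\bar x)$ stating that $f(\bar z)$ is undefined or equals $\bar x$. For $i<n$, take the valid triple

$$[E_i(\bar x)\wedge\bar x=\bar z]\;\;A\;\;[E_i(\bar z)\wedge\Phi(\bar z,\bar x)].$$

Let $A'$ satisfy these triples and compute $g$. If $g$ is defined on all of $E_i$, the $i$th triple says that for $s\in E_i$, the relation $\Phi(s,u)$ implies $g(s)=u$. Hence $f$ is defined and equal to $g$ on $E_i$.

If this happens for every $i<n$, the supporting runs are also runs of the new loop. Otherwise, take the least $i$ such that $g$ is undefined somewhere on $E_i$. Since $g=f$ on $D_i$, the new loop reaches that state from $P$ and diverges. In both cases the new triple is valid.

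**Lower bound.** Take valid triples $[P_i]\,A\,[Q_i]$, for $1\le i\le N$, with $N$ less than the depth. Let $V_i$ be the set of restrictions to $X$ of the states of $P_i$.

For $T\subseteq B$, let $H(T)$ be the least set that contains $P$, and contains $f(s)$ whenever $s\in H(T)\cap T$ and $f(s)$ is defined. Put

$$J_0=\emptyset,\qquad T_r=\bigcup_{i\in J_r}V_i,\qquad J_{r+1}=\{i: V_i\subseteq H(T_r)\cap B\}.$$

By induction, the sets $J_r$ increase and $T_r\subseteq D_r$. There are only $N$ indices, so $J_{N+1}=J_N$. Write $J=J_N$, $T=T_N$ and $H=H(T)$. Then $T\subseteq H\cap B$, and $T$ does not support $t$ because $T\subseteq D_N$. We make four choices.

- For each $i\notin J$, choose a state of $V_i\setminus(H\cap B)$. Let $F$ be the set of these states.
- Choose $q\in Q$ that ends no run from $P$ with all its calls in $T$. Then $q\notin H\setminus B$.
- Each divergent run from $P$ has a first call outside $T$. Let $U$ be the finite set of these calls.
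- Choose $e\ne q$ that falsifies $B$.

Put $Y=(F\cap B)\cup(\{q\}\setminus B)$. This finite set is disjoint from $H$ and does not contain $e$. Define $A'$ over $X$ by

$$\begin{array}{l}
\mathtt{if}\ \bar x\in F\ \mathtt{then}\ \Omega\\
\mathtt{else}\ \mathtt{if}\ \bar x\in U\ \mathtt{then}\ \bar x:=e\\
\mathtt{else}\ (A;\ \mathtt{if}\ \bar x\in Y\ \mathtt{then}\ \bar x:=e\ \mathtt{else}\ \mathtt{skip}).
\end{array}$$

The set $T$ avoids $F$ and $U$, and $f(T)\subseteq H$. So $A'$ agrees with $A$ on $T$, and the triples with $i\in J$ remain valid. The other triples are valid for $A'$ by divergence on $F$.

No state of $P$ lies in $Y$, and no output of $A'$ does. Hence the new loop, run from $P$, never calls its body on $F$ and never ends in $q$. Each of its runs follows the original run until it jumps to $e$ and stops. If the original run diverges, this jump occurs no later than the first visit to $U$. Thus the new loop converges on $P$ and misses $q$, and the $N$ triples are not a certificate. ∎

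**Example 5.4.** For the loop in (1), the triple $T_L$ has depth $L$ and $T_\infty$ has infinite depth. More generally, let $P$ be a single state and $Q$ be nonempty. The depth is then the number of distinct calls in the run. So, when two states falsify the guard, a divergent run has a certificate exactly when it diverges inside the body or repeats a call. For example, the valid triple

$$[x=2]\;\;\mathtt{while}\ 2\le x\ \mathtt{do}\ x:=x+1\;\;[x=2]$$

has none.

For finite derivations, Theorem 5.3 also lets us drop the restriction to $\rhd^*$. Consider rule instances whose premises concern arbitrary programs. Call such an instance *uniform* if it remains locally sound whenever all occurrences of $x:=x+1$ are replaced by one program over $\{x,y\}$. Replacing a program by an equivalent one, using an equation valid for all interpretations of its assignments, is an example.

**Corollary 5.5.** *The triple* (1) *has no finite derivation by uniform rule instances from valid triples about $x:=x+1$.*

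*Proof.* By uniformity, the triples about $x:=x+1$ used as hypotheses would form a certificate. The depth of (1) is infinite, so this contradicts Theorem 5.3. ∎

## 6 Complete systems beyond the bound

The definitions of Section 3 apply to all four logics. We now show that the obstruction is specific to PRHL, and that boundedness of the colouring cannot be dropped. We use the familiar device of a most general triple (see [1]).

**Theorem 6.1 (Relative completeness).** *Sound and complete systems with finite proofs exist in each of the following cases.*

1. *For each of PHL, THL and TRHL, there is a local system for the variable colouring.*
2. *For PRHL, there is a system that is local except that it also uses PHL triples.*
3. *For PRHL and any colouring whose colour classes are all finite, there is a system that is local except that it uses this colouring.*

*Proof.* Write $C'\sqsubseteq C$ if every input-output pair of $C'$ is one of $C$. All program constructs are monotone for $\sqsubseteq$. Validity in THL and TRHL is preserved upwards along $\sqsubseteq$, and validity in PHL is preserved downwards. Validity in PRHL is also preserved downwards: if $C'\sqsubseteq C$ converges on all of $P$, then it agrees with $C$ there.

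For each loop with body $A$, we shall give a finite set of valid triples about $A$. Any body $A'$ that satisfies them and preserves the colour of the loop will have $A'\sqsubseteq A$ (for PHL and PRHL) or $A\sqsubseteq A'$ (for THL and TRHL).

This suffices. For each valid triple about $S[\bar A]$, take the inference whose premises are these sets for the outermost loops, and close under variants. The premises have the required form because $S\rhd^*\alpha_i$. All variants are locally sound by monotonicity. Completeness follows by induction on the nesting depth of loops.

**Cases 1 and 2:** Let $\bar x$ list the variables of the loop, let $\bar z$ be fresh, and let $\Gamma(\bar z,\bar x)$ define the input-output relation of $A$. The PHL triple

$$\{\bar x=\bar z\}\;A'\;\{\Gamma(\bar z,\bar x)\}$$

holds exactly when $A'\sqsubseteq A$. It serves for both PHL and PRHL conclusions. Each of the triples

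$$\{\bar x=\bar z\wedge\exists\bar u.\,\Gamma(\bar z,\bar u)\}\;A'\;\{\Gamma(\bar z,\bar x)\},\qquad[\bar x=\bar z]\;A'\;[\Gamma(\bar z,\bar x)],$$

read in THL and TRHL respectively, holds exactly when $A\sqsubseteq A'$.

**Case 3:** Only finitely many bodies preserve the colour. Let $A'\not\sqsubseteq A$ be one of them, and let $\bar x$ be a nonempty list containing the variables of $A$ and $A'$. Then $A'$ takes some $s$ to some $u'$, and $A$ does not. Let $u$ be the result of $A$ from $s$, or any tuple other than $u'$ if $A$ diverges there. The triple $[\bar x=s]\,A\,[\bar x=u]$ is valid, and becomes invalid when $A$ is replaced by $A'$. Take one such triple for each $A'$. ∎

To illustrate case 3, suppose that there are finitely many function symbols and that numerals are written in binary. Colour a loop by its variables and by $h(\ell)$, where $\ell$ is its length and $h$ is any function tending to infinity. Every colour class is finite, so a complete system exists. If $h$ instead has finite range, Theorem 4.5 says that none does.

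## 7 Conclusions and future work

We have shown that

- among the four logics of [2], PRHL is the only one without a sound and complete local system;
- for simple counting loops, locally sound rules need a separate precondition for each iteration, even in cyclic proofs;
- a schematic loop rule with premises about the body can do no better than bounded unrolling, under the hypotheses of Theorem 5.3.

In particular, the completeness conjectured in [2] fails for every sound local correction of its rules.

The closest earlier result that we know is due to Kim, Nagy, Reps and D'Antoni [7]. They rule out a complete compositional loop rule for ordinary triples about *sets* of programs, by finding sets that satisfy the same triples but behave differently in loops. Our obstruction is of another kind. The valid PRHL triples of a program determine its input-output behaviour, but finitely many of them do not suffice. Clarke's classical impossibility theorem [4] concerns completeness in the sense of Cook [5] for languages with rich procedure mechanisms, and rests on undecidability over finite interpretations. Ours concerns while programs over the natural numbers and is independent of the oracle. Maier [8] proves a result in a similar spirit for circular assume-guarantee rules.

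Two of our techniques are borrowed. Following a path of invalid judgements is the usual method for proving cyclic systems sound, as in [2]. In Lemma 4.3 we change the program that witnesses invalidity at each step. The extension argument in Lemma 4.2 is the standard one from Baire category and forcing.

Our theorems concern the semantics of [2]. Oda [9] gives complete ordinary and cyclic systems for a different logic of the same name, in which every run ending in the postcondition must start in the precondition. There is no conflict with his results. Nor is there a conflict with methods that prove divergence through safety properties [3] or dedicated divergence triples [11], since these use other judgements. Theorem 6.1 shows that one additional judgement is enough.

It remains open whether the exact count of Theorem 5.3 has an analogue for whole cyclic proofs about arbitrary loops. It would also be interesting to classify the Boolean combinations of over-approximation, under-approximation and termination that admit a complete local system.
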